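# Stable Matchings with Budget Constraints in Large Random Markets: A Poisson Law and a Vanishing Budget Excess

Claude

*Autonomous unpublished manuscript*

## Abstract

When hospitals have fixed budgets and additive utilities, stable matchings may not exist. Kawase and Iwasaki showed that raising each budget by less than one largest wage restores existence, and that this is optimal in the worst case. We study random markets with a fixed number $m\ge2$ of hospitals, $n$ independent doctors, one contract per acceptable pair, and budgets proportional to $n$. Doctors fall into finitely many classes, and within a class wages are continuous and independent. We assume smoothly distributed utilities per unit wage, sufficiently varied rankings, and a unique, nondegenerate vector of market-clearing cutoffs in the limit.

We prove that the number of stable matchings converges to a Poisson distribution whose mean $\mu$ is given by an explicit determinant formula. Thus no stable matching exists with probability tending to $e^{-\mu}>0$. However, with probability tending to one, raising each budget by at most $(\ln n)^3/n$ restores existence, while changes of size $o(1/n)$ have no effect. We also give a mechanism that, with probability tending to one, finds a stable matching with the least possible budget excess in polynomial time.

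***JEL Classification—*** C78, D47

## 1 Introduction

This paper concerns many-to-one matching in which each hospital pays its doctors out of a fixed budget. Colleges awarding stipends and firms hiring against a payroll are in the same position. Such a hospital chooses its staff by solving a knapsack problem, so doctors need not be substitutes. Stable matchings may then fail to exist [1, 17], and deciding whether one exists is NP-hard [16].

Kawase and Iwasaki [12] address this by relaxing the budgets. For additive utilities, they find a matching that is stable once every budget has been raised by less than the hospital's largest wage. A family of markets with a growing number of hospitals shows that this bound cannot be improved. Their results leave two questions open. Does nonexistence occur in ordinary markets, or only in constructed ones? When it occurs, how much money is needed to remove it?

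One might expect market size to settle both. Stable matchings exist when finitely many firms face a continuum of workers, even with complementarities, and nearby finite markets have approximately stable matchings [7]. Exactly stable matchings exist with probability tending to one in suitable large random markets with couples [2, 14] or siblings [24].

We show that budgets behave differently. Our model adds random wages to the cutoff model of Azevedo and Leshno [3]. The number of hospitals is fixed, the number $n$ of doctors grows, and budgets are linear in $n$. Wages are continuous and are independent within each of finitely many classes of doctors. We require sufficiently varied rankings and a limit market with a unique, nondegenerate clearing vector. Under these assumptions, stated precisely in Section 2, we obtain three results.

First, the number of stable matchings is asymptotically Poisson with mean
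$$\mu=\frac1{|\det(I-J)|}.$$
Here $J_{hg}$ is the money freed at hospital $h$ when hospital $g$ spends one more unit at its margin. The probability of nonexistence therefore tends to $e^{-\mu}$. In a simple symmetric market with two hospitals, it is about 32%.

Second, very little money repairs the failure. With probability tending to one, an excess of $(\ln n)^3/n$ per hospital suffices, while wages stay bounded away from zero. This is smaller than the worst-case guarantee by a factor of nearly $n$. It is optimal up to the logarithmic factor.

Third, with probability tending to one, a matching with the least possible excess can be found in $O(n^{m+1})$ arithmetic operations.

The reason for the Poisson law is as follows. A large hospital hires essentially everyone whose utility per unit wage exceeds a cutoff. To use up its budget, it also makes exceptions for about $\ln n$ doctors near the cutoff. A tiny change in its funds leads to quite different exceptions, and these change the funds left at other hospitals. Stable matchings are therefore fixed points of a map that is erratic on a small scale and nearly linear on a large scale. The first property gives the Poisson law and the second gives its mean.

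We close with other related work. Worst-case near-feasibility is also studied for lexicographic preferences [10], couples [20], and multidimensional knapsack constraints [19]. Approximate stability under budgets is studied in [13]. Among probabilistic nonexistence results, the closest is due to Ashlagi, Braverman, and Hassidim [2]. They show that existence can fail with constant probability when there are many small hospitals and linearly many couples. Pittel [22] counts stable marriages in random markets, and Chin and Michelen [8] show that random roommates problems typically have no solution. Our limit resembles the Poisson law for pure equilibria of games with independent random payoffs [23], although payoffs here are far from independent.

Several tools come from random combinatorial optimization. Lemma 2 adapts ideas of Lueker [15] and of Goldberg and Marchetti-Spaccamela [11]. The moment method in Lemma 8 follows work on number partitioning [6]. Lemma 12 is due to Beier, Röglin, and Vöcking [4], building on [5].

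Section 2 gives the model and Section 3 states the Poisson law. Section 4 represents stable matchings as fixed points, and Section 5 counts them. Section 6 treats near-feasible matchings, and Section 7 concludes.

## 2 Preliminaries

There is a set $D$ of $n$ doctors and a set $H$ of $m\ge2$ hospitals. Each doctor $d$ strictly ranks $H\cup\{\emptyset\}$, where $\emptyset$ means being unmatched. With each acceptable hospital $h$ she has one contract. It pays the wage $w_{dh}$ and gives the hospital utility $s_{dh}w_{dh}$. We call $s_{dh}$, the utility per unit wage, her *score*. Hospital utilities are additive.

A *matching* assigns each doctor to an acceptable hospital or to $\emptyset$. A doctor is *available* to $h$ if she is assigned to $h$ or prefers $h$ to her assignment.

**Definition 1 ($B'$-stability).** A matching is $B'$-*stable* if, for every $h$, the set assigned to $h$ has maximum utility among the sets of available doctors with total wage at most $B'_h$.

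This is the coalitional stability of [12]. Write $|\cdot|$ for the maximum norm. Given budgets $B$, let $\mathcal N_n$ be the number of $B$-stable matchings. The *least budget excess* is
$$\Delta_n=\min\{|B'-B| : B'\ge B\text{ and a $B'$-stable matching exists}\}.$$

**Random markets.** Fix $H$, a finite set of *classes* with positive probabilities, constants $0<\underline w<\overline w$, and a positive vector $\beta$. The budgets are $B=n\beta$. Each doctor independently draws a class $\tau$, which determines her ranking $\succ_\tau$. She then draws, independently of one another:

- a score vector with a positive Lipschitz density $\varphi_\tau$ on $[0,1]^H$;
- for each $h$, a wage with a bounded density $\psi_{\tau h}$ on $[\underline w,\overline w]$ and mean $a_{\tau h}$.

Thus scores may be correlated across hospitals, and rankings, scores, and wages may be correlated through the class.

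At *cutoffs* $\lambda\in[0,1]^H$, a doctor *demands* her favorite acceptable hospital $h$ with $s_{dh}>\lambda_h$, or $\emptyset$ if there is none. Let $S_h(\lambda)$ be the total wage of the doctors demanding $h$, and let $\bar S(\lambda)=\mathbb E S(\lambda)/n$. The cutoffs *clear the market* if $\bar S_h(\lambda)\le\beta_h$ for every $h$, with equality when $\lambda_h>0$. We assume the following throughout.

**Assumption 1.** For all distinct $g,h\in H$, some class ranks $g$ first and $h$ second.

**Assumption 2.** Exactly one vector $\lambda^*$ clears the market. It lies in $(0,1)^H$, and the matrix $M$ with entries $M_{hg}=-\partial\bar S_h(\lambda^*)/\partial\lambda_g$ is invertible.

A *label at $g$* is a pair $\ell=(\tau,h)$ with $g\succ_\tau h\succeq_\tau\emptyset$. Consider the event that a doctor has class $\tau$ and would demand $h$ at $\lambda^*$ if $g$ were absent. Let $\rho_\ell>0$ be the density of this event with respect to her score at $g$, evaluated at $\lambda_g^*$. Differentiation gives
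$$M_{gg}=\sum_{\ell=(\tau,\cdot)\text{ at }g}\rho_\ell a_{\tau g},\qquad M_{hg}=-\sum_{\ell=(\tau,h)\text{ at }g}\rho_\ell a_{\tau h}\quad(h\ne g).\tag{1}$$
Set $J_{gg}=0$ and $J_{hg}=-M_{hg}/M_{gg}$ for $h\neq g$, and define
$$\mu=\frac1{|\det(I-J)|}=\frac{\prod_gM_{gg}}{|\det M|}.$$

**Conventions.** Put $L=\ln n$. Implicit constants may depend on the fixed data above and on the lengths of the tuples under discussion. An event holds *with high probability* (whp) if its probability tends to one, and *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$. A quantity is *negligible* if it is $L^{-\omega(1)}$. We ignore ties, which have probability zero.

We use the classical *local limit theorem*: standardized sums of i.i.d. variables with bounded density and finite variance have densities converging uniformly to the normal density [21, Chapter VII].

## 3 Impossibility in Large Markets

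We begin with a family of markets satisfying both assumptions.

**Example 1.** Suppose that all hospitals are acceptable to everyone and all $m!$ rankings occur. Suppose also that $a_{\tau h}=a_h$ for every class and that $\sum_h\beta_h/a_h<1$.

The clearing conditions are then those of a continuum college admissions market with quotas $\beta_h/a_h$ and full support. Such a market has a unique clearing vector [3, Theorem 1]. No cutoff is $0$, since everyone would then be hired, and no cutoff is $1$, since $\beta>0$.

Let $P_{gh}$ be the share of the doctors at the cutoff of $g$ who would move to $h$ if rejected. Then $J_{hg}=a_hP_{gh}/a_g$. Every row sum of $P$ is below one, because some rejected doctors remain unmatched. Hence Assumption 2 holds and $\mu=1/\det(I-P)$.

For instance, take two hospitals, equally likely rankings, independent uniform scores, mean wage one, and $\beta_1=\beta_2=3/8$. Then $\bar S_1(\lambda)=(1-\lambda_1)(1+\lambda_2)/2$ and $\lambda^*=(1/2,1/2)$, so $\mu=9/8$.

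**Theorem 1.** *In the random market of Section 2, under Assumptions 1 and 2, for every integer $k\ge0$,*
$$\lim_{n\to\infty}\Pr(\mathcal N_n=k)=e^{-\mu}\frac{\mu^k}{k!}.$$

The two-hospital market above thus has no stable matching with limiting probability $e^{-9/8}\approx0.325$. This holds however narrow the fixed wage distribution is, although a stable matching always exists when all wages are equal. The next two sections prove the theorem.

## 4 New Representation: Marginal Doctors

This section reduces stability to an equation involving only the doctors near the cutoffs.

**Lemma 1.** *With overwhelming probability, the following hold.*

*(a) For each class and hospital, every subinterval of $[0,1]$ of length $x/n$ with $x\ge L^2$ contains $\Theta(x)$ scores.*

*(b) For all $\lambda,\lambda'$,*
$$S(\lambda)-S(\lambda')=n\big(\bar S(\lambda)-\bar S(\lambda')\big)+O\big(L\sqrt{n|\lambda-\lambda'|}+L^2\big).$$

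*(c) If $S_h(t)\le B_h+O(\sqrt n)$ for all $h$, and $S_h(t)\ge B_h-O(\sqrt n)$ whenever $t_h>0$, then $t=\lambda^*+o(1)$. Any two cutoff vectors with $|S(\cdot)-B|\le L^7$ are at distance $O(L^7/n)$.*

*Proof.* On the grid of mesh $1/n$, parts (a) and (b) follow from Bernstein's inequality and a union bound. For (b), note that a doctor's demands at $\lambda$ and $\lambda'$ differ with probability $O(|\lambda-\lambda'|)$. Part (a) extends to all intervals by inclusion. Rounding cutoffs to the grid then changes only $O(L^2)$ demands, which extends (b).

Taking $\lambda'=(1,\dots,1)$ in (b) shows that $S/n$ is uniformly within $o(1)$ of $\bar S$. Every limit point of the vectors $t$ in (c) therefore clears the market and equals $\lambda^*$. Near $\lambda^*$ we have $|\bar S(\lambda)-\bar S(\lambda')|=\Omega(|\lambda-\lambda'|)$, since $M$ is invertible. Together with (b), this gives the last claim. ∎

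Suppose that $h$ chooses from a set $A$ of doctors under some budget. As in Dantzig's rule [9], take doctors in decreasing order of score. The *break score* $t$ is the score of the first doctor who does not fit, or $0$ if all fit. Let $A^+=\{d\in A:s_{dh}>t\}$.

**Lemma 2.** *The optimal choice $Y$ satisfies $\sum_{d\in Y\triangle A^+}w_{dh}|s_{dh}-t|\le\overline w$. With overwhelming probability, this sum is $O(L^6/n)$ simultaneously for all $h$, all $A$ containing the doctors who rank $h$ first, and all budgets for which $t\in[\lambda_h^*/2,(1+\lambda_h^*)/2]$.*

The proof is in Appendix A. In the second case, $Y$ and $A^+$ differ only in scores within $O(L^6/n)$ of $t$, and hence in $O(L^6)$ doctors.

**Definition 2 (Marginal doctors).** Fix cutoffs $\lambda$. Doctor $i$ is *marginal at $g$* if $g$ is acceptable to her, $|s_{ig}-\lambda_g|\le L^9/n$, and $s_{ih}\le\lambda_h$ for every $h$ she prefers to $g$. Her *fallback* is her demand when $g$ is absent. Her *label* consists of her class and fallback. The vector $\lambda$ is *simple* if no marginal doctor has a second score within $L^9/n$ of the corresponding cutoff.

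Let $\lambda$ be simple. For $i$ marginal at $g$, let $w_i$ be her wage at $g$ and $v_i$ her wage at her fallback, if that is a hospital. Put
$$y_i=n(s_{ig}-\lambda_g),\qquad e_i=w_i|y_i|,\qquad \varepsilon_i=\begin{cases}+1&y_i\le0,\\-1&y_i>0.\end{cases}$$

A *configuration* $\sigma=(\sigma_g)_{g\in H}$ selects a set $\sigma_g$ of doctors marginal at each $g$. It defines a matching $X(\sigma)$: give every doctor her demand, and then switch each selected doctor between $g$ and her fallback. Let $\sigma[h]$ be the set of selected doctors with fallback $h$, and define
$$W(\sigma_g)=\sum_{i\in\sigma_g}\varepsilon_iw_i,\qquad E(\sigma_g)=\sum_{i\in\sigma_g}e_i,\qquad V_h(\sigma)=\sum_{i\in\sigma[h]}\varepsilon_iv_i.$$
The switches in $\sigma_g$ raise the spending of $g$ by $W(\sigma_g)$ and its utility by $\lambda_gW(\sigma_g)-E(\sigma_g)/n$. The switches at other hospitals free the amount $V_g(\sigma)$ at $g$.

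Let $K_g(c)$ be the best set of switches for $g$ when it has spare funds $c$. That is, $K_g(c)$ minimizes the *loss*
$$E(\sigma_g)+n\lambda_g\big(c-W(\sigma_g)\big)\quad\text{subject to }W(\sigma_g)\le c.$$
If no set is feasible, put $K_g(c)=\emptyset$ with infinite loss. For $c\in\mathbb R^H$ with $|c|\le L^8$, define
$$K(c)=(K_g(c_g))_{g\in H},\qquad\Phi(c)=c-V(K(c)).$$
Let $N(b)$ be the number of solutions of $\Phi(c)=b$ in this range.

**Lemma 3.** *Suppose that the conclusions of Lemmas 1 and 2 hold, $n$ is large, $\lambda$ is simple, and $|B-S(\lambda)|\le L^7$.*

*(a) If $|B'-B|\le\overline w$, then $c\mapsto X(K(c))$ is a bijection from the solutions of $\Phi(c)=B'-S(\lambda)$ to the $B'$-stable matchings.*

*(b) For $|c_g|\le L^8$, the set $K_g(c_g)$ differs in $O(L^6)$ doctors from a set of switches that merely moves the cutoff of $g$ and has $W=c_g+O(1)$.*

*Proof.* Consider the doctors available to $g$ in $X(\sigma)$. They include everyone who ranks $g$ first. Those with scores within $L^9/n$ of $\lambda_g$ are exactly the doctors marginal at $g$. Those with scores above $\lambda_g$ form a set $A^0$ of total wage $S_g(\lambda)-V_g(\sigma)$, and $g$ employs $A^0\triangle\sigma_g$.

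Give $g$ a budget equal to the cost of $A^0$ plus $c_g$, where $|c_g|\le L^8$. By Lemma 1(a), the break score is $\lambda_g+O(L^8/n)$. By Lemma 2, the optimal choice differs from $A^0$ only in marginal doctors, so it is $A^0\triangle K_g(c_g)$. Comparing it with the greedy set proves (b). It also follows that, whenever $c=B'-S(\lambda)+V(\sigma)$ satisfies $|c|\le L^8$, the matching $X(\sigma)$ is $B'$-stable exactly when $\sigma=K(c)$.

It remains to show that every $B'$-stable matching arises in this way. Let $t_h$ be the break score for the doctors available to $h$. Call a doctor *exceptional* if, at some hospital to which she is available, the optimal and greedy choices treat her differently. Every other doctor receives her demand at $t$.

By the first bound of Lemma 2, only $O(\sqrt n)$ exceptions involve scores farther than $n^{-1/2}$ from the break score. By Lemma 1(a), only $O(\sqrt n)$ involve closer scores. Moreover, $h$ spends more than $B'_h-\overline w$ unless $t_h=0$. Lemma 1(c) gives $t=\lambda^*+o(1)$.

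The second bound of Lemma 2 now leaves only $O(L^6)$ exceptions. Thus $|S(t)-B|=O(L^6)$ and $|t-\lambda|=O(L^7/n)$. Every hospital therefore treats its available doctors according to $\lambda$, except for scores within $O(L^7/n)$ of its cutoff. Going down each doctor's ranking, we see that the matching is $X(\sigma)$ for a unique $\sigma$, which has $O(L^7)$ switches. The corresponding $c$ is $O(L^7)$. ∎

We next describe the distribution of the marginal doctors.

**Definition 3 (Ideal market).** For every $g$ and every label $\ell=(\tau,h)$ at $g$, take an independent Poisson process of points $y_i$ on $\mathbb R$ with rate $\rho_\ell$. Mark each point independently with $w_i\sim\psi_{\tau g}$ and, if $h\ne\emptyset$, with $v_i\sim\psi_{\tau h}$. The marginal doctors are the points with $|y_i|\le L^9$. The *ideal market of radius $R$* consists of three independent objects: these processes, a vector $b$ uniform on $[-R,R]^H$, and a vector $\lambda$ with $|\lambda-\lambda^*|\le L/\sqrt n$.

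Let $\sigma^y$ be the configuration that moves the cutoffs to $\lambda+y/n$. By (1) and the strong law of large numbers, almost surely as $R\to\infty$, uniformly in $y$,
$$W(\sigma^y_g)=-M_{gg}y_g+o(|y|+R),\qquad V_h(\sigma^y)=\sum_{g\ne h}M_{hg}y_g+o(|y|+R).\tag{2}$$

**Lemma 4.** *Let $R=L^{1/4}$ or $R=L^7$. Whp the set $\Lambda=\{\lambda:|B-S(\lambda)|\le R\}$ has positive volume. Draw $\lambda$ uniformly from $\Lambda$ and put $b=B-S(\lambda)$. Then $\lambda$ is simple whp. The joint law of $\lambda$, $b$, and the data $(\ell_i,y_i,w_i,v_i)$ of the marginal doctors is within $o(1)$ in total variation of an ideal market of radius $R$.*

The proof is in Appendix B. By Lemmas 3 and 4, the law of $\mathcal N_n$ is within $o(1)$ of the law of $N(b)$ in an ideal market of either radius.

## 5 Counting Stable Matchings

We bound the mean number of solutions from above by a volume argument. We then find a subset of the solutions whose size is asymptotically Poisson with the same mean.

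### 5.1 Upper Bound

**Lemma 5.** *For each fixed $k$, $\limsup_n\mathbb E\min\{\mathcal N_n,k\}\le\mu$.*

*Proof.* Use the ideal market of radius $R=L^7$. The conclusion of Lemma 3(b) concerns only $\lambda$ and the marginal doctors, so it holds there whp by Lemma 4. Combining it with (2), we obtain whp
$$\Phi(c)=(I-J)c+o(|c|+R)\qquad\text{uniformly for }|c|\le L^8.\tag{3}$$
On each set where $K$ is constant, $\Phi$ is a translation. Hence, on the event (3),
$$\int_{[-R,R]^H}N(u)\,du=\operatorname{vol}\Phi^{-1}([-R,R]^H)\le(\mu+o(1))(2R)^m.$$
The claim follows because $b$ is uniform and independent of $\Phi$. ∎

### 5.2 The Optimal Choice of One Hospital

From here through Section 6.1, we use the ideal market of radius $R=L^{1/4}$.

For a label $\ell=(\tau,h)$ at $g$, the change of variables $e=w|y|$ shows that the numbers $e_i$ form a Poisson process on $(0,\infty)$ with rate
$$\nu_\ell=2\rho_\ell\int\psi_{\tau g}(w)\,\frac{dw}{w}.$$
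Given these numbers and the labels, all signs and wages are independent. The signs are uniform, $v_i$ has density $\psi_{\tau h}$, and $w_i$ has the bounded density $2\rho_\ell\psi_{\tau g}(w)/(\nu_\ell w)$. In particular,
$$\nu_\ell\,\mathbb Ew_i=2\rho_\ell,\qquad\nu_\ell\,\mathbb Ew_i^2=2\rho_\ell a_{\tau g}.\tag{4}$$

**We condition on all $e_i$ and all labels.** We use only the almost sure property that label $\ell$ has $(\nu_\ell+o(1))x$ points in $(0,x]$ as $x\to\infty$. We also fix arbitrary sequences of vectors $\lambda$ and $b$ in the ranges of Definition 3. Since these sequences are arbitrary, our final probability bounds hold uniformly in $\lambda$ and $b$. Fatou's lemma then removes the conditioning.

Fix a hospital $g$. In this subsection, $\sigma$ denotes a finite set of points at $g$. Define
$$\Gamma(z)=\frac1{n\lambda_g\sqrt L}\sum_\sigma\max\{z-E(\sigma),0\}.$$
This function is continuous and strictly increasing on $[0,\infty)$. Let $E_g^*$ solve $\Gamma(E_g^*)=L$, and call $\sigma$ *cheap* if $E(\sigma)\le E_g^*$. Put
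$$T=\frac{6L}{\pi^2\sum_{\ell\text{ at }g}\nu_\ell},\qquad p(x)=\frac1{1+e^x}.$$

For a tuple $(\sigma^1,\dots,\sigma^r)$, a label $\ell$, and a nonempty $U\subseteq\{1,\dots,r\}$, the *cell* $(\ell,U)$ consists of the points of label $\ell$ that lie in $\sigma^j$ exactly when $j\in U$. Its *nominal size* is
$$\nu_\ell T\int_0^\infty p(x)^{|U|}(1-p(x))^{r-|U|}\,dx=\Theta(L).$$
A tuple of cheap sets is *regular* if every cell size is within $\eta_nL$ of its nominal size, and *irregular* otherwise. The next lemma chooses $\eta_n$.

**Lemma 6.** *We have $E_g^*\sim TL/2$. There is a sequence $\eta_n\to0$ such that, for each fixed $r$ and large $n$, there are at most $n^re^{-\sqrt L}$ irregular $r$-tuples.*

*Proof.* Fix $\theta>0$ and include each point independently with probability $p(e_i/(\theta T))$. A set $\sigma$ then has probability $e^{-E(\sigma)/(\theta T)}/Z_\theta$, where $Z_\theta=\prod_i(1+e^{-e_i/(\theta T)})$. Since
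$$\int_0^\infty\ln(1+e^{-x})\,dx=\int_0^\infty xp(x)\,dx=\frac{\pi^2}{12},$$
summation by parts gives $\ln Z_\theta\sim\theta L/2$. It also shows that $E(\sigma)$ has mean $(1+o(1))\theta^2TL/2$ and variance $O(L^3)$.

Every set with $E(\sigma)\le\theta^2TL/2$ has probability at least $n^{-\theta-o(1)}$. By Chebyshev's inequality, almost all the probability lies on sets with $E(\sigma)\sim\theta^2TL/2$, each of probability $n^{-\theta+o(1)}$. As $\theta$ is arbitrary, there are $n^{\theta+o(1)}$ sets with $E(\sigma)\le\theta^2TL/2$. The definition of $\Gamma$ now gives $E_g^*\sim TL/2$.

Take $\theta=1$ and draw $r$ independent sets. Each tuple of cheap sets has probability at least $n^{-r-o(1)}$. Each cell size is a sum of independent indicators whose mean is asymptotic to the nominal size. For fixed $\eta>0$, Chernoff's inequality bounds the probability of a deviation exceeding $\eta L$ by $n^{-\kappa}$ for some $\kappa>0$. So at most $n^{r-\kappa+o(1)}$ cheap tuples have such a deviation. Letting $\eta$ decrease sufficiently slowly proves the claim. ∎

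Cheap sets contain only points with $|y_i|=O(L^2)$, and these are marginal. Put $\delta=\max_gE_g^*/(n\lambda_g)=O(L^2/n)$. A set $\sigma$ can have loss at most $E_g^*$ at funds $c$ only if it is cheap and $0\le c-W(\sigma)\le\delta$. Lemma 6 gives
$$\delta^r\cdot\#\{\text{irregular $r$-tuples}\}\ \text{ is negligible}.\tag{5}$$

We identify sets with their indicator vectors.

**Lemma 7.** *Let $r$ be fixed and $n$ large.*

*(a) For linearly independent $\sigma^1,\dots,\sigma^r$, the sums $\sum_{i\in\sigma^j}\varepsilon_iw_i$ have joint density $O(1)$, given any signs.*

*(b) The restrictions of a regular tuple to any one label are linearly independent. A linear combination of them is a 0–1 vector only if its coefficient vector is zero or a standard unit vector.*

*(c) For regular tuples restricted to any fixed nonempty set of labels, and given any signs, the joint density of the sums $L^{-1/2}\sum_{i\in\sigma^j}\varepsilon_i(w_i-\mathbb Ew_i)$ converges uniformly to a nondegenerate Gaussian density. The limit does not depend on the tuples or the signs.*

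*Parts (a) and (c) also hold for the wages $v_i$.*

*Proof.* For (a), choose $r$ points giving a nonsingular minor and condition on all other wages. The minor is an integer, so its absolute value is at least one.

For (b), all cells are nonempty. The cell with $U=\{j\}$ reveals the $j$th coefficient, which must be $0$ or $1$. The cell with $U=\{j,j'\}$ prevents two coefficients from being $1$.

For (c), the sums over different cells are independent. Signs change neither the variance of such a sum nor the modulus of its characteristic function. The Fourier proof of the local limit theorem therefore applies to each cell, uniformly in the signs. The joint density is a product of $r$ such densities, one from a cell with $U=\{j\}$ for each $j$, convolved with the law of the remaining terms. That law converges weakly to a Gaussian, so the convolution converges uniformly. ∎

Let $C_\ell(\sigma)$ be the sum of the signs of the points of label $\ell$ in $\sigma$, and let $C=(C_\ell)_\ell$. These counts determine the expected effect of a choice on the other hospitals.

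**Lemma 8.** *Fix distinct nonzero reals $x^1,\dots,x^r$. Whp each $K_g(x^j\sqrt L)$ has loss at most $E_g^*$. Moreover,*
$$\left(\frac{C_\ell(K_g(x^j\sqrt L))}{\sqrt L}-\frac{\rho_\ell}{M_{gg}}\,x^j\right)_{j,\ell}$$
*converges in distribution, and the limit does not depend on $x^1,\dots,x^r$.*

*Proof.* Define a matrix $\Sigma$, indexed by $W$ and the labels at $g$, by
$$\Sigma_{WW}=2M_{gg},\qquad\Sigma_{W\ell}=\Sigma_{\ell W}=2\rho_\ell,\qquad\Sigma_{\ell\ell'}=\nu_\ell\mathbf 1[\ell=\ell'].$$
It is positive definite by (4), since wages have positive variance. For a regular tuple, (4) and the central limit theorem show that the vectors $(W(\sigma^q),C(\sigma^q))/\sqrt L$ converge jointly to $G^0+G^q$. Here $G^0,G^1,\dots$ are independent centered Gaussians. The covariance of $G^0$ is $(T/L)(\int_0^\infty p^2)\Sigma$. The others have covariance $(T/L)(\int_0^\infty p(1-p))\Sigma$, and we denote their density by $\phi$.

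For each $j$, form a point process $\Pi_j$. Every $\sigma$ feasible at funds $x^j\sqrt L$ contributes the point
$$\big(\Gamma(\text{loss of }\sigma),\ C(\sigma)/\sqrt L\big).$$
We compute the joint factorial moments of these processes. For $q=1,\dots,k$, fix an index $j_q$, a bounded interval $I_q\subset[0,\infty)$, and a possibly unbounded rectangle $Q_q$. Count the tuples of distinct points whose $q$th member lies in $\Pi_{j_q}\cap(I_q\times Q_q)$. For large $n$, the sets producing such a tuple are cheap. They are also distinct and nonempty, because the $x^j$ are distinct and nonzero.

The condition $\Gamma(\text{loss})\in I_q$ confines $W(\sigma)$ to an interval within distance $\delta$ below $x^{j_q}\sqrt L$. By the definition of $\Gamma$, the lengths of these intervals sum over $\sigma$ to $\sqrt L\,|I_q|$. For a regular tuple, apply Lemma 7(c) given the signs, and then the central limit theorem to the signs. The probability that the tuple is counted equals the product of its interval lengths times
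$$L^{-k/2}\left(\mathbb E\prod_{q=1}^k\int_{Q_q}\phi\big((x^{j_q},z)-G^0\big)\,dz+o(1)\right).$$
By (5), omitting irregular tuples changes the sum of the products of lengths negligibly. The total contribution of regular tuples therefore tends to
$$\mathbb E\prod_{q=1}^k|I_q|\int_{Q_q}\phi\big((x^{j_q},z)-G^0\big)\,dz.\tag{6}$$

For an irregular tuple of distinct nonempty sets, take a maximal linearly independent subtuple, of length $k'$. This subtuple is irregular: if $k'<k$, regularity would contradict Lemma 7(b). Its span contains at most $2^{k'}$ vectors with 0–1 entries, so it has $O(1)$ completions. By Lemma 7(a), each completion is counted with probability $O(\delta^{k'})$. By (5), irregular tuples contribute $o(1)$.

The limits (6) are the factorial moments of processes that, given $G^0$, are independent Poisson processes with intensities $\phi((x^j,z)-G^0)\,dt\,dz$. They grow at most exponentially in $k$, so the method of moments gives convergence to these processes.

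Each limit process has positive finite rate in $t$ and hence a unique first point. The first points of the $\Pi_j$ therefore converge jointly in distribution. In particular, their first coordinates are at most $L$ whp, so they come from the sets $K_g(x^j\sqrt L)$ and have loss at most $E_g^*$.

Given $G^0$, the limiting second coordinates are independent, with densities proportional to $\phi((x^j,\cdot)-G^0)$. By Gaussian regression, $x^j$ affects this distribution only by translating coordinate $\ell$ by $x^j\Sigma_{W\ell}/\Sigma_{WW}=x^j\rho_\ell/M_{gg}$. ∎

### 5.3 Lower Bound

The choices $K_g$ do not depend on the fallback wages $v_i$. We now use these wages as a second source of randomness.

Given $\alpha>0$, call $c\in\mathbb R^H$ *good* if $|c|\le\alpha\sqrt L$ and each $K_g(c_g)$ has loss at most $E_g^*$ and is regular as a 1-tuple. A tuple $\mathbf c=(c^1,\dots,c^r)$ of good vectors is *regular at $g$* if $(K_g(c_g^j))_j$ is regular. It is *regular* if this holds at every hospital. By (5), irregularity at $g$ confines $(c_g^1,\dots,c_g^r)$ to a set of negligible volume.

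For regular $\mathbf c$, let $f_{\mathbf c}$ be the joint density of $(V(K(c^j)))_j$ given everything except the fallback wages. Define
$$\mathcal I_r(u^1,\dots,u^r)=\mathbb E\int_{\mathbf c\text{ regular}}f_{\mathbf c}(c^1-u^1,\dots,c^r-u^r)\,d\mathbf c.$$

**Lemma 9.** *There is a sequence $\alpha=\alpha_n\le L^{1/4}$ such that, for every fixed $r$, $\mathcal I_r\to\mu^r$ uniformly for $|u^j|\le R+1$.*

*Proof.* First fix $\alpha$ and write $c^j=x^j\sqrt L$. The conditional mean of $V_h(K(c^j))$ is
$$\sum_{g\ne h}\ \sum_{\ell=(\tau,h)\text{ at }g}a_{\tau h}\,C_\ell(K_g(c_g^j)).$$
The choices of different hospitals are independent. By Lemma 8 and (1), for almost every $(x^j)_j$, the mean vectors divided by $\sqrt L$ converge jointly to $Jx^j+\zeta^j$. The law of $(\zeta^j)_j$ does not depend on $(x^j)_j$.

Every hospital is the fallback of some label, by Assumption 1. Lemma 7(c) therefore shows that the centered and rescaled density converges uniformly to a fixed Gaussian density $\gamma$ on $\mathbb R^{mr}$. The loss requirements hold whp by Lemma 8, and the regularity requirements exclude negligible volume by (5). Bounded convergence gives
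$$\mathcal I_r\longrightarrow\mathbb E\int_{[-\alpha,\alpha]^{mr}}\gamma\Big(\big((I-J)x^j-\zeta^j\big)_{j\le r}\Big)\,dx.$$
As $\alpha\to\infty$, the right side increases to $|\det(I-J)|^{-r}=\mu^r$. Let $\alpha_n$ tend to infinity sufficiently slowly. ∎

We use this sequence from now on.

**Lemma 10.** *The number $N'$ of good solutions of $\Phi(c)=b$ converges in distribution to a Poisson variable with mean $\mu$.*

*Proof.* Let $F_r$ count the regular ordered $r$-tuples of good solutions. A configuration $\sigma$ gives a good solution exactly when $b+V(\sigma)$ is a good vector in $K^{-1}(\sigma)$. Summing the corresponding probabilities over tuples of configurations gives
$$\mathbb EF_r=\mathcal I_r(b,\dots,b)\to\mu^r.$$

Let $F'_{r+1}$ count the irregular tuples $(c^1,\dots,c^r,c')$ of distinct good solutions whose first $r$ entries form a regular tuple. We claim that $\mathbb EF'_{r+1}\to0$.

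Write $\sigma^j=K(c^j)$ and $\sigma'=K(c')$. Let $H'$ be the set of hospitals $h$ for which $\sigma'[h]$ differs from every $\sigma^j[h]$. For $h\notin H'$, choose $j(h)$ with $\sigma'[h]=\sigma^{j(h)}[h]$. The equation $\Phi=b$ then gives $c'_h=c_h^{j(h)}$ and $\sigma'_h=\sigma_h^{j(h)}$. The tuple is irregular at some $g\in H'$, as the following cases show.

- If $H'=H$, this holds by assumption.
- If $g\in H'$ and $h\notin H'$, then $\sigma'_g$ and $\sigma_g^{j(h)}$ agree on the labels with fallback $h$. Such a label exists by Assumption 1, so some cell at $g$ is empty.
- If $H'=\emptyset$, then for all $g\ne h$, the sets $\sigma_g^{j(g)}$ and $\sigma_g^{j(h)}$ agree on a label. Regularity of the first $r$ entries forces $j(g)=j(h)$. Thus $c'$ equals some $c^j$, which is excluded.

Fix $H'$ and $j(\cdot)$, for which there are $O(1)$ possibilities. All the configurations are determined by $c^1,\dots,c^r$ and $(c'_h)_{h\in H'}$. Each $\sigma'[h]$ is nonempty because $c'$ is good. By Lemma 7(a) and (b), the variables $V_h(\sigma^j)$ for all $h,j$, together with $V_h(\sigma')$ for $h\in H'$, have joint density $O(1)$.

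The expected count is thus at most a constant times the expected volume of the possible vectors $(c^1,\dots,c^r,(c'_h)_{h\in H'})$. The coordinates of one hospital in $H'$ lie in a set of negligible volume, and all other coordinates are $O(L)$. This proves the claim.

Since $F_1=N'$, the variables $N'$ are tight. By the claim and induction on $r$, whp $F_r=N'(N'-1)\cdots(N'-r+1)$. Also $F_r(N'-r)\le F_{r+1}+F'_{r+1}$. For $k>r$, this gives
$$\mathbb E\big[F_r\mathbf 1[N'>k]\big]=O\big(1/(k-r)\big),$$
while $F_r\le k^r$ when $N'\le k$. Hence $F_r$ is uniformly integrable. Every subsequential limit of $N'$ therefore has factorial moments $\mu^r$ and is Poisson with mean $\mu$. ∎

*Proof of Theorem 1.* Let $Y$ be Poisson with mean $\mu$. Since $N(b)\ge N'$, Lemma 10 gives $\liminf_n\Pr(\mathcal N_n\ge j)\ge\Pr(Y\ge j)$ for each $j\ge1$. Lemma 5 gives, for each $k$,
$$\limsup_n\sum_{j=1}^k\Pr(\mathcal N_n\ge j)\le\mu=\sum_{j=1}^\infty\Pr(Y\ge j).$$
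Letting $k$ grow shows that $\Pr(\mathcal N_n\ge j)\to\Pr(Y\ge j)$ for every $j$. ∎

## 6 Near-Feasible Stable Mechanism

This section determines the least budget excess up to a logarithmic factor and shows how to attain it.

### 6.1 A Sufficient Budget Excess

**Lemma 11.** *Whp, $\Delta_n\le L^3/n$.*

*Proof.* Continue in the setting of Section 5.3 and put $\delta'=L^3/n$. Let $Z$ be the volume of the good vectors $c$ with $\Phi(c)\in b+[0,\delta']^H$. By Lemmas 3 and 4, it suffices to show that $Z>0$ whp.

Integrating $\mathcal I_1$ over this box gives $\mathbb EZ\sim\mu(\delta')^m$. Integrating $\mathcal I_2$ shows that regular pairs $(c,c')$ contribute $(\mu^2+o(1))(\delta')^{2m}$ to $\mathbb EZ^2$. By Chebyshev's inequality, it remains to show that irregular pairs contribute $o((\delta')^{2m})$.

For such a pair, put $\sigma=K(c)$, $\sigma'=K(c')$, and $H'=\{h:\sigma[h]\ne\sigma'[h]\}$. Distinct nonempty sets are linearly independent. By Lemma 7(a), the probability over the fallback wages that both vectors are counted is $O((\delta')^{m+|H'|})$. It is zero unless $|c_h-c'_h|\le\delta'$ for all $h\notin H'$.

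Suppose first that $H'\ne\emptyset$. As in Lemma 10, the pair is irregular at some $g\in H'$. The relevant pairs therefore have volume $(\delta')^{m-|H'|}$ times a negligible factor, as required.

Suppose next that $H'=\emptyset$. Then the pair is irregular at every $g$, and $|c_g-c'_g|\le\delta'$. We bound the area of such pairs $(c_g,c'_g)$ in two parts.

- If $\sigma_g=\sigma'_g$, then $|c_g-c'_g|\le\delta$. The area is $O(\alpha\sqrt L\,\delta)=o(\delta')$.
- A given irregular pair of distinct sets accounts for area at most $\delta^2$, and only if $|W(\sigma_g)-W(\sigma'_g)|\le2\delta'$. This event has probability $O(\delta')$. By (5), the total expected area is $o(\delta')$.

These areas are independent across hospitals, so their product has expectation $o((\delta')^m)$. Multiplying by the probability bound $O((\delta')^m)$ completes the proof. ∎

### 6.2 A Necessary Budget Excess

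Call a set of doctors *efficient* if no other set has higher utility at the same or lower cost. The following bound is from [4]. We include its short proof because we need it for intervals.

**Lemma 12.** *Suppose that $k$ doctors have fixed positive wages and independent positive utilities with densities at most $\kappa$. The expected number of efficient sets whose omitted doctors have total utility in a given interval of length $x$ is at most $1+k\kappa x$.*

*Proof.* Describe a choice by its omitted set $O$, with total wage $w(O)$ and utility $f(O)$. Suppose that some efficient choice has $f(O)\in(t,t+\epsilon]$, where $t\ge0$. Let $O^*$ maximize $w$ subject to $f\le t$. Let $\hat O$ minimize $f$ subject to $w>w(O^*)$. Efficiency gives $w(O)>w(O^*)$, so $f(\hat O)\in(t,t+\epsilon]$.

Choose $i\in\hat O\setminus O^*$. Then $w(O^*)$ equals $w^i=\max\{w(O'):i\notin O',\ f(O')\le t\}$, which does not depend on the utility of $i$. Moreover,
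$$f(\hat O)=\min\{f(O'):i\in O',\ w(O')>w^i\}.$$
For fixed $i$, the right side is the utility of $i$ plus a quantity independent of it. It lies in $(t,t+\epsilon]$ with probability at most $\kappa\epsilon$. Sum over $i$ and over a subdivision of the given interval, and let $\epsilon\to0$. The term $1$ accounts for $O=\emptyset$. ∎

**Lemma 13.** *If $\epsilon_n=o(1/n)$, then whp every $B'$ with $|B'-B|\le\epsilon_n$ has the same stable matchings as $B$.*

*Proof.* Use the ideal market of radius $R=L^7$. By (3), whp all solutions with $|\Phi(c)|\le R+1$ lie in a fixed cube of side $O(R)$.

Condition on $\lambda$ and on the numbers, labels, signs, and wages of the marginal doctors. Whp there are $O(L^9)$ of them. The numbers $|y_i|$ are independent and uniform on $[0,L^9]$, so the utilities have densities $O(n/L^9)$. Lemma 12 applies with $k\kappa=O(n)$.

Each value of $K_g$ describes an efficient set of marginal doctors. Within the cube, it has $W=O(R)$ by Lemma 3(b). Its omitted utility is a constant minus $\lambda_gW$, up to $o(1)$. Lemma 12 and Markov's inequality therefore show that the number $k_g$ of these values satisfies $\epsilon_nk_g=o(R)$ whp.

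Each value of $K_g$ is taken on an interval. The cube is thus cut into a grid of boxes, and $\Phi$ translates each box. If changing $b$ by at most $\epsilon_n$ changes the configurations solving $\Phi(c)=b$, then $b$ is within $\epsilon_n$ of the boundary of a translated box. Summing over the boxes, these vectors $b$ have volume
$$O\Big(\sum_h\epsilon_nk_h\prod_{g\ne h}(R+\epsilon_nk_g)\Big)=o(R^m).$$
Since $b$ is uniform and independent of $\Phi$, Lemmas 3 and 4 give the result. ∎

Combining Lemmas 11 and 13 with Theorem 1 yields our second theorem.

**Theorem 2.** *In the random market of Section 2, under Assumptions 1 and 2,*
$$\Pr\big(\Delta_n\le(\ln n)^3/n\big)\to1.$$
*For every nonnegative sequence $\epsilon_n=o(1/n)$, we have $\Pr(\Delta_n>\epsilon_n)\to e^{-\mu}$.*

### 6.3 A Mechanism with the Least Budget Excess

Algorithm 1 uses only the realized market. It calls the procedure of Nemhauser and Ullmann [18], which adds items one at a time and updates the list of efficient sets in time linear in its length.

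> **Algorithm 1.** *Input:* a market with budgets $B$. *Output:* a matching and budgets $B'$.
>
> 1. Evaluate $S$ on the $(n+1)^m$ boxes into which the scores divide $[0,1]^H$. Draw $\lambda$ uniformly from $\{\lambda:|B-S(\lambda)|\le L^7\}$. Report failure if this set has volume zero or $\lambda$ is not simple.
> 2. For each $g$, list the efficient sets of its marginal doctors, adding the doctors in random order. Read off $K_g$ on $[-L^8,L^8]$.
> 3. For each value $\sigma$ of $K$, form the box of budgets $S(\lambda)-V(\sigma)+K^{-1}(\sigma)$.
> 4. Among all $B'\ge B$ in these boxes, choose one minimizing $|B'-B|$. Return it with the corresponding $X(\sigma)$, or report failure if there is none.

**Theorem 3.** *In the random market of Section 2, under Assumptions 1 and 2, whp Algorithm 1 uses $O(n^{m+1})$ arithmetic operations and returns a $B'$-stable matching with $B'\ge B$ and $|B'-B|=\Delta_n$.*

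*Proof.* By Lemmas 3 and 4, whp the boxes describe exactly the stable matchings for all budgets within distance $\overline w$ of $B$. By Lemma 11, whp the least excess lies in this range. This proves correctness.

Step 1 takes $O(n^{m+1})$ operations. Under the conditioning used in Lemma 13, Lemma 12 bounds the expected length of every intermediate list by $O(nL^9)$. Hence whp Step 2 takes $nL^{O(1)}$ operations, and Steps 3 and 4 take $n^mL^{O(1)}$. ∎

## 7 Conclusion

In the random markets studied here, size does not restore stability under budget constraints. The number of stable matchings has a Poisson limit, and the probability of nonexistence is determined by how doctors at the margin move between hospitals. Near-feasibility is therefore needed even in large markets, but an excess of $n^{-1+o(1)}$ wages is enough.

Several questions remain. Our bounds on the excess differ by a factor of $(\ln n)^3$. We keep the number of hospitals fixed and allow one contract per pair. The proof also uses continuous wages that are independent within a class, so it does not cover discrete pay scales or doctors who cost the same everywhere. Finally, we make no claim about the incentive properties of Algorithm 1.

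## A Proof of Lemma 2

Drop the index $h$ from scores and wages, and denote the budget by $B'$. The utility of any $Y\subseteq A$ equals
$$tB'+\sum_{d\in A^+}w_d(s_d-t)-\Big[t\big(B'-w(Y)\big)+\sum_{d\in Y\triangle A^+}w_d|s_d-t|\Big].$$
An optimal set minimizes the bracket, and both of its terms are nonnegative for feasible sets. Taking $Y=A^+$ proves the first claim. For the second, we construct a feasible set whose bracket is $O(L^6/n)$.

Choose a class that ranks $h$ first. Condition on all classes and scores, and assume Lemma 1(a). Fix a multiple $t_0$ of $1/n$ within $1/n$ of the stated range. Each of the intervals $t_0+[2,L^5]/n$ and $t_0-[2,L^5]/n$ contains $\Omega(L^5)$ scores of this class. Form $\lceil L^3\rceil$ disjoint groups of $k=\lceil2L\rceil$ pairs, each pair having one doctor from each interval. For each pair, take the wage of the lower-scoring doctor minus that of the other. These differences are i.i.d. with a bounded symmetric density.

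Fix a grid interval $I\subseteq[-1,\overline w]$ of length $1/n$. In one group, let $Z$ count the sets of at least $k/2$ pairs whose differences have sum in $I$. The local limit theorem gives $\mathbb EZ=\Omega(2^k/(n\sqrt k))$.

The indicator vectors of two distinct nonempty sets have a $2\times2$ minor equal to $\pm1$, so their sums have bounded joint density. Since $2^k\ge n$, it follows that $\mathbb EZ^2=O(4^k/n^2)$. Therefore
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}=\Omega(1/L).$$
All groups fail with probability $e^{-\Omega(L^2)}$. There are $O(n^2)$ choices of $(h,t_0,I)$, so with overwhelming probability some group succeeds for every choice.

Now let $A$ and $B'$ be given. The unspent budget $u=B'-w(A^+)$ lies in $[0,\overline w)$. Choose $t_0$ within $1/n$ of $t$ and a grid interval $I\subseteq[u-2/n,u]$. Starting from $A^+$, exchange the higher-scoring doctor for the lower-scoring one in each pair of a successful set. The result is feasible and leaves at most $2/n$ unspent. It changes $O(L)$ doctors, each with score within $O(L^5/n)$ of $t$. Its bracket is therefore $O(L^6/n)$. ∎

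## B Proof of Lemma 4

The difficulty is that $\Lambda$ depends on the market. We first treat deterministic cutoffs and then change the measure.

Fix $\alpha>0$ and let $\lambda=\lambda^*+z/\sqrt n$ with $|z|\le\alpha$. Each doctor is marginal with probability $O(L^9/n)$, and $\lambda$ fails to be simple with probability $O(L^{18}/n)$. By Lipschitz continuity, the intensity of the marginal data differs from that in Definition 3 by a factor $1+O(L/\sqrt n)$. The Poisson approximation to the binomial therefore puts the marginal data within $o(1)$ of the ideal processes in total variation. With overwhelming probability, there are at most $L^{10}$ marginal doctors.

Condition on any such collection of at most $L^{10}$ marginal doctors. The other doctors are i.i.d., and the conditional mean of $S(\lambda)$ is $B-\sqrt n\,Mz+o(\sqrt n)$. Being marginal does not depend on wages. Hence, given the number of other doctors with each class and demand, their wage totals are independent sums of i.i.d. variables.

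Apply the local limit theorem to these sums and then the central limit theorem to the numbers of doctors. Apart from a part of exponentially small mass, $b=B-S(\lambda)$ has conditional density
$$n^{-m/2}\big(\phi_0(Mz)+o(1)\big)\qquad\text{on }[-R,R]^H.\tag{7}$$
Here $\phi_0$ is the centered Gaussian density with the covariance of one doctor's spending vector at $\lambda^*$. It is nondegenerate because wages have positive variance and every hospital is demanded with positive probability. The error is uniform in $b$, $z$, and the conditioning.

Let $\alpha\le L$ tend to infinity slowly enough that all these errors, multiplied by $\alpha^m$, still vanish. Let $U$ be the resulting cube of cutoffs, and put
$$v_0=\frac{(2R/n)^m}{|\det M|}.$$
Writing $\mathbb P$ for the law of the market, define a measure on pairs (market, cutoffs) by
$$d\mathbb Q=v_0^{-1}\,\mathbf 1[\lambda\in\Lambda\cap U]\;d\mathbb P\,d\lambda.$$
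We have $d\lambda=n^{-m/2}dz$ and $\int\phi_0(Mz)\,dz=1/|\det M|$. By (7), $\mathbb Q$ has total mass $1+o(1)$. Also by (7), under $\mathbb Q$ the cutoffs, $b$, and the marginal data are within $o(1)$ of an ideal market, and $\lambda$ is simple outside a set of mass $o(1)$.

We next bound the volume of $\Lambda$ under $\mathbb Q$. Since $v_0^{-1}$ is at most polynomial in $n$, Lemma 1 fails only on a set of $\mathbb Q$-mass $o(1)$. When it holds, every point of $\Lambda$ has the form $\lambda+y/n$ with $|y|=O(L^7)$. In this range only marginal doctors change their demands. By (2), outside a further set of mass $o(1)$,
$$B-S(\lambda+y/n)=b+My+o(|y|+R).$$
Membership in $\Lambda$ thus forces $|b+My|\le(1+o(1))R$. Consequently $\operatorname{vol}\Lambda\le(1+o(1))v_0$ on an event $\mathcal E$ of $\mathbb Q$-mass $1-o(1)$.

Finally, the experiment in the lemma has density $\mathbf 1[\lambda\in\Lambda]/\operatorname{vol}\Lambda$ with respect to $d\mathbb P\,d\lambda$, on markets with $\operatorname{vol}\Lambda>0$. Its total mass is at most one. On $\mathcal E$, its density is at least $1-o(1)$ times that of $\mathbb Q$. It therefore has mass $1-o(1)$ and is within $o(1)$ of $\mathbb Q$ in total variation. ∎
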